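# Parallelizing Contextual Bandits with the Fewest Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

How many times must a learner stop to collect rewards on the particular stream of contexts that it faces? For linear contextual bandits, the answer is known for i.i.d. streams and for the worst stream. We give one policy that answers the question for every stream. Fix a regret target $R$, and let $M^*$ be the fewest batches with which this target can be guaranteed by a policy that is shown all the contexts in advance. Our policy receives the contexts one at a time, possibly from an adaptive adversary, and is not told $M^*$. With high probability it uses **at most $M^*$ batches** and has regret $\tilde O(d\sqrt{M^*}R)$ in dimension $d$. We also prove that the factor $d\sqrt{M^*}$ is optimal up to logarithms.

## 1 Introduction

In a clinical trial or a marketing campaign, the features of each participant are available at once, while outcomes are slow or costly to collect. Decisions are therefore grouped into batches, and rewards are queried only when a batch ends. Karbasi, Mirrokni and Shadravan (2021) formalized this setting for linear contextual bandits and proposed choosing the batch lengths dynamically. Their version of Thompson Sampling ends a batch when the play count of an arm doubles. With $N$ arms and horizon $T$, this gives $O(N\log T)$ batches.

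The number of batches that is actually needed depends on the contexts. Regret of order $\sqrt T$ takes about $\log\log T$ batches for i.i.d. contexts, and about $d\log T$ policy updates for the worst contexts (Ruan et al., 2021). Play counts cannot detect the difference (Remark 3.2). A real stream may drift, repeat itself or introduce new features, and neither figure says how many batches it needs.

An ideal dynamic policy would use exactly as many batches as the stream requires. This looks out of reach, because a policy that knows the future can explore the directions that will matter later and can time its queries perfectly. We show that the ideal is attainable, and we determine its price.

- We introduce Batch Explore-Ahead (B-EA), which takes a regret target $R$ and runs in time $O(Nd^2)$ per round. On every context sequence, it uses no more than the $M^*$ batches of the best policy that knows the sequence and guarantees regret $R$. That policy may be randomized and may choose its batches from the rewards. The regret of B-EA is $\tilde O(d\sqrt{\min\{M^*,d\}}\,R)$.
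- For $2\le M^*\le d/2$, we prove that every online policy with this batch guarantee must lose a factor $\tilde\Omega(d\sqrt{M^*})$ in regret in the worst case.
- On i.i.d. contexts, B-EA with $R=\sqrt T$ has regret $\tilde O(d\sqrt T)$ with $O(\log\log T)$ batches. The same holds if the distribution changes at a constant number of unknown times.

The main idea is to make every query *provably necessary*. B-EA buys, up to a factor $\tilde O(d)$, all the information that any low-regret competitor could have afforded so far, whether or not it is useful now. It ends a batch only when the regret that it may have incurred in that batch is large. The competitor faced comparable uncertainty, so it must have queried inside the same interval. These intervals are disjoint.

## 2 Related Work

Perchet et al. (2016) and Gao et al. (2019) showed that $\Theta(\log\log T)$ batches are necessary and sufficient for near-minimax regret in multi-armed bandits. Kalkanlı and Özgür (2021) gave a dynamic rule for Thompson Sampling with an instance-dependent bound on the number of batches. For linear bandits with i.i.d. contexts, $O(\log\log T)$ batches suffice (Ruan et al., 2021; Zhang et al., 2021; Hanna et al., 2023). Yu and Oh (2026) attain this efficiently in the model studied here, where a policy may react to contexts within a batch.

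For adversarial contexts, a static schedule needs $\Omega(\sqrt T)$ batches (Han et al., 2020). Determinant doubling uses $O(d\log T)$ (Abbasi-Yadkori et al., 2011), and Ruan et al. (2021) proved a nearly matching bound on policy switches. Chan et al. (2021) gave context-dependent regret bounds for a fixed batch size. The optimality statements in this contextual literature concern the hardest member of a class of streams. We know of no earlier policy whose number of batches is optimal on each sequence. Our guarantee is a competitive bound with resource augmentation, in the tradition of Sleator and Tarjan (1985).

Several ingredients are borrowed. The index with a quadratic bonus is that of LinRBMLE (Hung et al., 2021). Counting pending actions in the design matrix follows Desautels et al. (2014). Our stopping statistic sums the gap index of Xu et al. (2018). The value of informative but suboptimal arms was stressed by Lattimore and Szepesvári (2017). Changing the measure on an interval without updates is a standard lower-bound method (Gao et al., 2019; Ruan et al., 2021). Here we apply it to intervals produced by the algorithm's own run, and we also use it to bound the algorithm's regret.

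## 3 Preliminaries and Problem Formulation

**Contextual Linear Bandit.** In round $t\in[T]$ the learner sees vectors $b_a(t)\in\mathbb R^d$ for $a\in[N]$ and selects an arm $a(t)$. Write $b(t)=b_{a(t)}(t)$. The reward is $r(t)=\langle b(t),\mu\rangle+\eta_t$, where $\eta_t$ is fresh standard Gaussian noise. All contexts and the unknown $\mu$ have Euclidean norm at most one. An adversary may choose the contexts using $\mu$, all earlier actions and rewards, and its own randomness. We write $x$ for the resulting context sequence.

For $\theta\in\mathbb R^d$, let $a_t^\theta$ maximize $\langle b_a(t),\theta\rangle$, with ties broken in a fixed order. The gaps and the regret are
$$\Delta_t(a;\theta)=\langle b_{a_t^\theta}(t)-b_a(t),\theta\rangle,\qquad \mathcal R(T)=\sum_{t=1}^T\Delta_t(a(t);\mu).$$

**Batch Bandit.** After any round $t<T$, the learner may *query*, which reveals all rewards up to round $t$. Its actions and queries may depend on the contexts seen, the rewards revealed and a random seed. A run with $K-1$ queries has $K$ batches. A *clairvoyant* policy is also given the whole fixed sequence $x$ at the start.

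**Definition 3.1.** A clairvoyant policy is *$(R,\epsilon)$-good for $x$* if $\Pr(\mathcal R(T)>R)\le\epsilon$ on $x$ for every parameter in the unit ball. The *batch complexity* $M^*(x,R)$ is the least $M\le T$ such that some policy with at most $M$ batches is $(R,\frac1{12M})$-good for $x$. It is infinite if there is no such $M$.

Against an adaptive adversary, $M^*$ is evaluated on the realized sequence. For a suitable $R=\tilde O(d\sqrt T)$, it is $O(d\log T)$ for every $x$ (Abbasi-Yadkori et al., 2011).

**Remark 3.2.** A bound of $O(N\log T)$ batches cannot give low regret on every sequence. Use $d$ blocks of $\lfloor T/d\rfloor$ rounds, offer the two arms $\pm e_j$ in block $j$, and draw $\mu$ uniformly from $\{\pm d^{-1/2}\}^d$. Until a query is made inside a block, each of its rounds costs $d^{-1/2}$ in expectation. So a policy with at most $d/2$ queries has expected regret at least $\lfloor T/d\rfloor\sqrt d/2$.

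Count doubling with two arms makes at most $2(1+\log_2T)$ queries. For $d=4\lceil1+\log_2T\rceil$, its regret is therefore $\Omega(T/\sqrt{\log T})$. Thus the contextual bound $\tilde O(d^{3/2}\sqrt T)$ stated by Karbasi et al. (2021) does not hold for arbitrary contexts.

## 4 Batch Explore-Ahead for Contextual Bandits

Write $\|y\|_V^2=y^\top Vy$. For a positive definite $V$ and a radius $\alpha>0$, define the *risk*
$$\Phi_t(\theta,V,\alpha)=\max_a\Big\{\alpha\|b_a(t)-b_{a_t^\theta}(t)\|_{V^{-1}}-\Delta_t(a;\theta)\Big\}\ \ge 0 .$$
This is the largest gap that arm $a_t^\theta$ can have when the parameter lies within $V$-distance $\alpha$ of $\theta$.

Given $R\ge1$ and $\delta\in(0,1)$, set
$$\ell=\ln\frac{100T}{\delta},\qquad \beta=6\ell\sqrt d,\qquad \rho=4\ell\beta,\qquad \kappa=8000\rho\ell\sqrt d,\qquad \Lambda=2\kappa R .$$
Thus $\kappa=O(d\ell^3)$. We have not optimized constants or logarithms.

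**Algorithm 1: Batch Explore-Ahead (B-EA)**

1. Initialize $j\leftarrow1$, $U\leftarrow0$, $\hat\mu\leftarrow0$ and $V\leftarrow W\leftarrow I_d$.
2. For $t=1,\dots,T$:
   - Play an arm $a(t)$ maximizing $\langle b_a(t),\hat\mu\rangle+\lambda_j\|b_a(t)\|^2_{W^{-1}}$, where $\lambda_j=\Lambda\sqrt j/d$.
   - Set $W\leftarrow W+b(t)b(t)^\top$ and $U\leftarrow U+\Phi_t(\hat\mu,V,4\rho)$.
   - If $U>\Lambda$ and $t<T$, query. Then set $V\leftarrow W$, $\hat\mu\leftarrow W^{-1}\sum_{s\le t}b(s)r(s)$, $U\leftarrow0$ and $j\leftarrow j+1$.

The matrix $W$ includes actions whose rewards are still pending, and $\lambda_j$ is the price that B-EA will pay for information. Unlike Thompson Sampling, B-EA deliberately plays arms that are known to be suboptimal when they are informative enough.

**Theorem 4.1.** *Fix any $\mu$ and any adversary, and let $K$ be the number of batches of B-EA. With probability at least $1-\delta$, if $M^*(x,R)$ is finite, then*
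$$K\le\min\{M^*(x,R),\,2d\ell\}\qquad\text{and}\qquad \mathcal R(T)\le10\ell\kappa\sqrt K\,R=O\big(d\ell^4\sqrt K\,R\big).$$

Appendix A contains the proof.

**Remark 4.2.** The regret factor is at most $\tilde O(d^{3/2})$ and does not depend on $N$. In fixed dimension, B-EA therefore attains the whole trade-off between regret and batches of every sequence, up to logarithms in the regret.

**Remark 4.3.** The theorem gives a valid form of the guarantee discussed in Remark 3.2. Take $R=\tilde O(\sqrt{dT})$, the minimax rate for fixed sequences with polynomially many arms. Whenever $M^*(x,R)$ is polylogarithmic, B-EA has regret $\tilde O(d^{3/2}\sqrt T)$ with at most $M^*(x,R)$ batches.

## 5 The Price of the Fewest Batches

Call an online policy *batch-optimal at level $R$* if, for every $\mu$ and every adversary, it uses at most $M^*(x,R)$ batches with probability at least $9/10$. B-EA has this property when $\delta\le1/10$.

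**Theorem 5.1.** *There is a universal constant $c>0$ with the following property. Let $2\le M\le d/2$, $R\ge2d^2$ and $T\ge2d^5R$. For every policy that is batch-optimal at level $R$:*

1. *There are a parameter and an adversary, with at most $3^d$ arms, for which $M^*(x,R)\le M$ always and*
$$\mathbb E\,\mathcal R(T)\ge c\,d\sqrt M\,R/\sqrt{\ln d}.$$
2. *There are a parameter and a fixed sequence $x$, with at most $d$ arms, for which $M^*(x,R)\le M$ and*
$$\mathbb E\,\mathcal R(T)\ge c\,M\sqrt d\,R/\sqrt{\ln d}.$$

Appendix B contains the proof. With $\delta=1/T$, Theorem 4.1 matches part 1 up to logarithms, in both $d$ and $M$. Part 2 shows that a polynomial loss remains for fixed sequences with few arms, and it matches Theorem 4.1 when $M$ is proportional to $d$.

## 6 Batch Explore-Ahead for Stochastic Contexts

When the contexts are stochastic, a direct analysis applies even if the target $R$ is not attainable.

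**Theorem 6.1.** *Let $T\ge4$ and $R\ge\sqrt T$. Suppose that each round's contexts are drawn independently of the past, from a distribution that is constant on each of $S\le\ell^3$ fixed but unknown intervals. With probability at least $1-3\delta$, B-EA satisfies*
$$K\le S\big(2+\lceil\log_2\log_2T\rceil\big)\qquad\text{and}\qquad \mathcal R(T)=O\big(d\ell^4\sqrt K\,R\big).$$

Appendix C contains the proof. For $S=1$ and $R=\sqrt T$, this recovers the known near-minimax regret $\tilde O(d\sqrt T)$ for unrestricted $N$ with $O(\log\log T)$ batches.

## 7 Conclusion

An online policy can match the exact number of batches of the best clairvoyant policy on every context sequence. For $2\le M^*\le d/2$, the worst-case price is a factor $\tilde\Theta(d\sqrt{M^*})$ in regret. For fixed sequences with few arms, our bounds place the price between $M^*\sqrt d$ and $d\sqrt{M^*}$, up to logarithms. Its exact order in that case remains open.

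# Appendices

## A Batch Explore-Ahead for Contextual Bandits

### A.1 Notations and Definitions

For $0\le t\le T$, let
$$W_t=I_d+\sum_{s\le t}b(s)b(s)^\top,\qquad \xi_t=W_t^{-1}\sum_{s\le t}b(s)r(s)-\mu .$$
The batches of B-EA are $(t_{j-1},t_j]$, where $0=t_0<\dots<t_K=T$. Batch $j$ uses the matrix $V_j=W_{t_{j-1}}$ and the estimate $\hat\mu=\mu+\xi_{t_{j-1}}$.

Let $u_t$ be the increment of $U$ in round $t$. A batch is *full* if its increments sum to more than $\Lambda$. Every batch before the last is full. Since $u_t\le8\rho\le\Lambda$, the increments of any batch sum to at most $2\Lambda$.

Abbreviate $\Delta_t(a)=\Delta_t(a;\mu)$ and $b_*(t)=b_{a_t^\mu}(t)$. Define
$$\psi_t(\xi)=\max_a\big\{|\langle b_a(t)-b_*(t),\xi\rangle|-\Delta_t(a)\big\},$$
$$\phi_t(W)=\max_a\Big\{\|b_a(t)\|_{W^{-1}}^2-\frac{2d}{\Lambda}\Delta_t(a)\Big\}.$$
Both are nonnegative. The function $\psi_t$ is convex and vanishes at zero. For $t$ in batch $j$, put $\varepsilon_t=\psi_t(2\xi_{t_{j-1}})$ and $h_t=\phi_t(W_{t-1})$.

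**Definition A.1.** A time $s$ is *covered* if $\sum_{t\le s}h_t\le4d\ell$.

We use the elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11):
$$\sum_{t\le T}\|b(t)\|^2_{W_{t-1}^{-1}}\le2\ln\det W_T\le2d\ln(1+T/d)\le2d\ell. \tag{1}$$
We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/p$ with probability at most $p$.

### A.2 Estimation and Exploration

The first lemma bounds both the error of the estimate and its total movement. It is a variant of the method of mixtures used by Abbasi-Yadkori et al. (2011).

**Lemma A.2.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which $\|\xi_t\|_{W_t}\le\beta$ for all $t$, and*
$$\sum_{i=1}^q\|\xi_{s_{i-1}}-\xi_{s_i}\|^2_{W_{s_{i-1}}}\le\beta^2$$
*for all $0=s_0<\dots<s_q\le T$ with $q\le2d\ell$.*

*Proof.* Fix $s<T$. For $t\ge s$, put $Z=W_s\xi_s$ and $Y=\sum_{s<\tau\le t}b(\tau)\eta_\tau$, so that $W_t\xi_t=Z+Y$. Also put
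$$D=W_s^{-1}-W_t^{-1},\qquad A=Z^\top DZ,\qquad B=\|Y\|^2_{W_t^{-1}},\qquad X=Z^\top W_t^{-1}Y .$$
Condition on the first $s$ rounds. Average the martingales $\exp(\langle\theta,Y\rangle-\frac12\theta^\top(W_t-W_s)\theta)$ over $\theta\sim\mathcal N(\xi_s/2,W_s^{-1})$. Completing the square shows that the average is
$$\sqrt{\det W_s/\det W_t}\;\exp\big(\tfrac12(B+X-A/4)\big).$$
Apply Ville's inequality and a union bound over $s$. With probability at least $1-\delta$, for all $s<t$,
$$B+X-A/4\le\gamma_{s,t}:=\ln\frac{\det W_t}{\det W_s}+2\ell .$$
Call this event $\mathcal E$. On it,
$$\|\xi_s\|_{W_s}^2-\|\xi_t\|_{W_t}^2=A-2X-B\ge A/2+B-2\gamma_{s,t}.$$
Next, $\xi_s-\xi_t=DZ-W_t^{-1}Y$. Since $DW_sD\preceq D$ and $W_s\preceq W_t$,
$$\|\xi_s-\xi_t\|^2_{W_s}\le(\sqrt A+\sqrt B)^2\le3(A/2+B)\le3\big(\|\xi_s\|_{W_s}^2-\|\xi_t\|_{W_t}^2+2\gamma_{s,t}\big).$$
Taking $s=0$, where $\xi_0=-\mu$, gives $\|\xi_t\|^2_{W_t}\le1+2d\ell+4\ell\le\beta^2$. Along $s_0,\dots,s_q$, the right side telescopes to at most $3(1+2d\ell+4q\ell)\le36d\ell^2=\beta^2$. ∎

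**Lemma A.3.** *The following hold in every round.*

*(a) If $\|\xi\|_V\le\alpha$, then $\psi_t(\xi)\le(\|\xi\|_V/\alpha)\,\Phi_t(\mu,V,\alpha)$.*

*(b) If $\|\theta-\theta'\|_V\le\alpha$, then $\Phi_t(\theta',V,\alpha)\le\Phi_t(\theta,V,4\alpha)$.*

*Proof.* Part (a) follows from Cauchy–Schwarz and the inequality $cw-\Delta\le c(w-\Delta)$ for $c\le1$ and $\Delta\ge0$.

For (b), let $g=a_t^\theta$, $g'=a_t^{\theta'}$ and $w(a)=\alpha\|b_a(t)-b_g(t)\|_{V^{-1}}$. For every arm,
$$\Delta_t(a;\theta')\ge\langle b_g(t)-b_a(t),\theta'\rangle\ge\Delta_t(a;\theta)-w(a).$$
In particular, $w(g')\ge\Delta_t(g';\theta)$. The triangle inequality now gives
$$\alpha\|b_a(t)-b_{g'}(t)\|_{V^{-1}}-\Delta_t(a;\theta')\le[2w(a)-\Delta_t(a;\theta)]+[2w(g')-\Delta_t(g';\theta)].$$
Each bracket is at most $\frac12\Phi_t(\theta,V,4\alpha)$. ∎

On $\mathcal E$, two applications of (b) show that for $t$ in batch $j$,
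$$\Phi_t(\mu,V_j,\rho)\le u_t\le\Phi_t(\mu,V_j,16\rho). \tag{2}$$

**Lemma A.4.** *For $t$ in batch $j$,*
$$\Delta_t(a(t))\le2\lambda_j\|b(t)\|^2_{W_{t-1}^{-1}}+2\varepsilon_t,\qquad h_t\le\|b(t)\|^2_{W_{t-1}^{-1}}+\varepsilon_t/\lambda_j .$$

*Proof.* By the definition of $\varepsilon_t$, every arm satisfies
$$\tfrac12(\Delta_t(a)-\varepsilon_t)\le\langle b_*(t)-b_a(t),\hat\mu\rangle\le\tfrac12(3\Delta_t(a)+\varepsilon_t).$$
The index of $a(t)$ is at least that of $a$. Hence
$$\tfrac12\Delta_t(a(t))+\lambda_j\|b_a(t)\|^2_{W_{t-1}^{-1}}\le\lambda_j\|b(t)\|^2_{W_{t-1}^{-1}}+\tfrac32\Delta_t(a)+\varepsilon_t .$$
Taking $a=a_t^\mu$ proves the first claim. Dividing by $\lambda_j\ge\Lambda/d$ and maximizing over $a$ proves the second. ∎

### A.3 Necessary Queries

Fix one run of B-EA, so that $x$, $W_t$ and $t_j$ are constants. Probabilities in the next lemma refer to a separate experiment, in which another policy is run on $x$ with fresh noise.

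**Lemma A.5.** *Let $s$ be covered, let $s\le s'\le T$, and suppose that*
$$\sum_{t\le s'}\Phi_t(\mu,W_s,24\rho)>\Lambda .$$
*Let $\pi$ be $(R,\epsilon)$-good for $x$, and let $E$ be the event that $\pi$ makes no query at a time $\tau$ with $s<\tau<s'$. Under the parameter $\mu/\kappa$, the probability of $E$ is at most $11\epsilon+\frac1{30T}$.*

*Proof.* Put $v=800\rho$, so that $\kappa=10v\ell\sqrt d$. Draw $\zeta\sim\mathcal N(0,v^2W_s^{-1})$ independently of the experiment. We compare $\mu/\kappa$ with the two parameters $(\mu\pm\zeta)/\kappa$. Denote the corresponding laws by $P_0$ and $P_\pm$.

*Step 1: for most $\zeta$, no action sequence suits both alternatives.* Let arm $c_t$ attain $\Phi_t(\mu,W_s,24\rho)$. Put $y_t=b_{c_t}(t)-b_*(t)$ and $w_t=24\rho\|y_t\|_{W_s^{-1}}$. Then $\Delta_t(c_t)\le w_t$ and $\sum_{t\le s'}w_t>\Lambda$.

Compare an arbitrary arm $a$ with $c_t$ under one sign of $\zeta$, and with $a_t^\mu$ under the other. Choosing the better assignment of signs gives
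$$\Delta_t(a;\mu+\zeta)+\Delta_t(a;\mu-\zeta)\ge|\langle y_t,\zeta\rangle|-\Delta_t(c_t)\ge|\langle y_t,\zeta\rangle|-w_t. \tag{3}$$

The standard deviation of $\langle y_t,\zeta\rangle$ is at least $32w_t$, so $|\langle y_t,\zeta\rangle|<4w_t$ has probability at most $0.1$. By Markov's inequality, with probability at least $0.8$ such rounds carry at most half of the total weight $\sum_{t\le s'}w_t$. In that case,
$$\sum_{t\le s'}|\langle y_t,\zeta\rangle|\ge2\sum_{t\le s'}w_t. \tag{4}$$
Also, $\Pr(\|\zeta\|_2>\kappa/2)\le4v^2d/\kappa^2\le0.1$.

Call $\zeta$ *admissible* if (4) holds and $\|\zeta\|_2\le\kappa/2$. This has probability at least $0.7$. For admissible $\zeta$, both alternatives lie in the unit ball. By (3) and (4), the regrets of any action sequence on $[s']$ under the two alternatives sum to more than $\Lambda/\kappa=2R$. One of them therefore exceeds $R$.

*Step 2: $\pi$ learns little about $\zeta$ by time $s$.* Let $a'_t$ and $b'_t$ be the arms and vectors played by $\pi$. The event $G=\{\sum_{t\le s}\Delta_t(a'_t)\le\kappa R\}$ has $P_0(G)\ge1-\epsilon$. Since $s$ is covered, on $G$ we have
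$$\sum_{t\le s}\|b'_t\|^2_{W_s^{-1}}\le\sum_{t\le s}\Big(h_t+\frac{2d}\Lambda\Delta_t(a'_t)\Big)\le4d\ell+d\le5d\ell .$$
Let $Q=\kappa^{-2}\sum_{t\le s}\langle b'_t,\zeta\rangle^2$. For a fixed trajectory in $G$, the mean of $Q$ over $\zeta$ is at most $5d\ell v^2/\kappa^2=1/(20\ell)$. Hence, with probability at least $0.6$, the vector $\zeta$ is admissible and $Q\le1/(2\ell)$.

*Step 3: change of measure.* Fix an admissible $\zeta$. Let $\mathcal F$ be generated by the seed of $\pi$ and its first $s$ rewards, whether queried or not. Then $E\in\mathcal F$, and on $E$ the actions up to round $s'$ are determined by $\mathcal F$.

By Step 1, $E=E_+\cup E_-$, where $E_\pm\in\mathcal F$ is the part of $E$ on which these actions have regret above $R$ under $(\mu\pm\zeta)/\kappa$. Since $\pi$ is good, $P_\pm(E_\pm)\le\epsilon$.

On $\mathcal F$, the likelihood ratio is $dP_\pm/dP_0=\exp(\pm L-Q/2)$. Here $L=\kappa^{-1}\sum_{t\le s}\langle b'_t,\zeta\rangle\eta'_t$, and $\eta'_t$ is the noise under $P_0$. The variables $\exp(\pm2\ell L-2\ell^2Q)$ have mean one, so
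$$P_0\big(|L|>1,\ Q\le\tfrac1{2\ell}\big)\le2e^{-\ell}\le\frac1{50T}.$$
When $|L|\le1$ and $Q\le1/(2\ell)$, both likelihood ratios are at least $e^{-1-1/(4\ell)}\ge1/3$. Therefore
$$P_0\big(E,\ Q\le\tfrac1{2\ell}\big)\le6\epsilon+\frac1{50T}.$$
Integrating over admissible $\zeta$ and using Step 2 gives $0.6\,P_0(E\cap G)\le6\epsilon+\frac1{50T}$. Dividing by $0.6$ and adding $P_0(G^c)\le\epsilon$ proves the lemma. ∎

Suppose now that $M^*(x,R)$ is finite, so that an $(R,\frac1{12})$-good policy exists. When $s'=s$, the event $E$ is certain, whereas $\frac{11}{12}+\frac1{30}<1$. The hypothesis of the lemma must then fail:
$$\sum_{t\le s}\Phi_t(\mu,W_s,24\rho)\le\Lambda\qquad\text{for every covered }s. \tag{5}$$

### A.4 Analysis

Charging each batch its full budget $\Lambda$ would lose a factor $K$. The next lemma reduces this to $\sqrt K$ by charging errors to later movements of the estimate.

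**Lemma A.6.** *On $\mathcal E$, suppose that $M^*(x,R)$ is finite. Then for every $J\in[K]$:*

*(a) $J\le2d\ell$;*

*(b) $\sum_{t\le t_J}\varepsilon_t\le8\Lambda\sqrt J/\ell$;*

*(c) $t_J$ is covered.*

*Proof.* The time $t_0=0$ is covered. We use induction on $J$, assuming all three claims for smaller indices.

*(a)* Let $j<J$, and suppose that $\det W_{t_j}\le2\det V_j$. Since $W_{t_j}\succeq V_j$, this implies $W_{t_j}\preceq2V_j$. By (2) and $16\sqrt2\le24$, we get $u_t\le\Phi_t(\mu,W_{t_j},24\rho)$ throughout batch $j$. Then (5) contradicts the fullness of that batch. So each of the first $J-1$ batches doubles the determinant. By (1), $2^{J-1}\le e^{d\ell}$, which gives (a).

*(b)* For $i\le J$, apply (5) to the rounds before batch $i$ and (2) to the rounds inside it. This gives
$$\sum_{t\le t_i}\Phi_t(\mu,V_i,\rho)\le3\Lambda. \tag{6}$$

Put $\xi^{(i)}=\xi_{t_{i-1}}$ for $i\le J$, and $\xi^{(i)}=0$ for $i>J$. If $2^k$ is the largest power of two dividing $i$, say that $i$ has *level* $k$, and put
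$$i^+=i+2^k,\qquad \omega_i=\xi^{(i)}-\xi^{(i^+)} .$$
Lemma A.2 gives $\|\omega_i\|_{V_i}\le\beta$ for $i\le J$.

At most $J/2^k$ indices $i\le J$ have level $k$. Their intervals $[i,i^+]$ are disjoint, and at most one extends beyond $J$. By (a) and Lemma A.2, their values $\|\omega_i\|_{V_i}^2$ sum to at most $2\beta^2$. Cauchy–Schwarz on each level gives
$$\sum_{i\le J}\|\omega_i\|_{V_i}\le\beta\sum_{k\ge0}\sqrt{2J/2^k}\le5\beta\sqrt J. \tag{7}$$

For $j\le J$, the vector $\xi^{(j)}$ is the sum of $\omega_i$ over the indices $i=j,j^+,j^{++},\dots$ that are at most $J$. Levels increase along this chain, so it has at most $1+\log_2T\le2\ell$ terms.

Let $t$ lie in batch $j$. Convexity, $\psi_t(0)=0$ and $\psi_t\ge0$ give the first inequality below. Lemma A.3(a) with $\rho=4\ell\beta$ gives the second:
$$\varepsilon_t=\psi_t(2\xi^{(j)})\le\frac1{2\ell}\sum_{i=j}^J\psi_t(4\ell\omega_i)\le\frac1{2\ell\beta}\sum_{i=j}^J\|\omega_i\|_{V_i}\,\Phi_t(\mu,V_i,\rho).$$
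Sum over $t\le t_J$ and exchange the sums. Index $i$ occurs only for $t\le t_i$. By (6) and (7), the total is at most $15\Lambda\sqrt J/(2\ell)$, proving (b).

*(c)* Use (b) for all $j\le J$ and sum by parts, noting that $1/\lambda_j$ decreases:
$$\sum_{j\le J}\frac1{\lambda_j}\sum_{t_{j-1}<t\le t_j}\varepsilon_t\le\frac{8d}\ell\sum_{j\le J}\frac{\sqrt j-\sqrt{j-1}}{\sqrt j}\le\frac{8d}\ell\sum_{j\le J}\frac1j\le8d\le2d\ell .$$
Lemma A.4 and (1) now give $\sum_{t\le t_J}h_t\le4d\ell$. ∎

**Proof of Theorem 4.1.** Work on $\mathcal E$, and let $\pi$ be a policy attaining $M=M^*(x,R)$.

Suppose that $K>M$. Then the first $M$ batches of B-EA are full. By (2) and Lemma A.6(c), Lemma A.5 applies with $s=t_{j-1}$ and $s'=t_j$ for each $j\le M$. Under $\mu/\kappa$, the probability that $\pi$ makes no query in $(t_{j-1},t_j)$ is therefore at most
$$\frac{11}{12M}+\frac1{30T}<\frac1M .$$
With positive probability, $\pi$ queries in all $M$ of these disjoint intervals. This is impossible, because $\pi$ makes at most $M-1$ queries. Hence $K\le M$.

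Lemma A.6(a) gives $K\le2d\ell$. Finally, Lemma A.4, (1) and Lemma A.6(b) give
$$\mathcal R(T)\le4d\ell\lambda_K+16\Lambda\sqrt K/\ell\le5\ell\Lambda\sqrt K=10\ell\kappa\sqrt K\,R .\qquad∎$$

## B The Price of the Fewest Batches

The construction forces an online policy to postpone a useful query in almost every block, because the sequence might end before that query becomes necessary.

### B.1 Notations and Definitions

Put $m=M-1$ and $k=\lfloor d/m\rfloor-1$. Then $k\ge1$ and $mk\ge d/3$. Choose disjoint groups $I_1,\dots,I_m$ of $k$ coordinates each, and $m$ further basis vectors $f_0,\dots,f_{m-1}$. Set
$$g=2\sqrt{\ln(7d)},\qquad n=\Big\lfloor\frac{dR}{24g}\Big\rfloor\ge1,\qquad n_0=\Big\lfloor\frac{mkd}4\Big\rfloor\in\Big[\frac{d^2}{24},\frac{d^2}4\Big].$$
Draw $\mu$ uniformly from $\{\pm d^{-1/2}\}^d$.

The sequence starts with an *opening* of $n_0$ rounds. Its arms are all vectors with entries in $\{0,\pm k^{-1/2}\}$ that are supported in a single group.

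The adversary then draws an independent sample $\mu'$ from the posterior of $\mu$ given the opening actions and rewards. Let $H_j$ be the number of coordinates in $I_j$ where $\mu$ and $\mu'$ differ. Let $z_j$ be the restriction of $\pm\frac12\sqrt{d/k}\,(\mu-\mu')$ to $I_j$, with the sign chosen to make its first nonzero entry, if any, positive. Then $z_j$ is one of the opening arms, and
$$\langle z_j,\mu\rangle=-\langle z_j,\mu'\rangle=\pm H_j/\sqrt{kd}. \tag{8}$$

Put $z_0=f_m=0$. Blocks $j=0,\dots,m$ follow the opening. Block $j$ has three parts:

1. *Training:* $d^6$ rounds in which every arm equals $z_j$, then $d^6$ rounds in which every arm equals $f_j$.
2. *Short test:* $n$ rounds with arms $\pm z_j$.
3. *Long test:* $dn$ rounds with arms $\pm f_j$.

Arms are repeated as needed. The total length is at most $2d^7+d^3R\le T$, and all remaining contexts are zero. For $j\in[m]$, let $x^{(j)}$ be the sequence obtained by setting all contexts after the short test of block $j$ to zero. The complete sequence is $x^{(m)}$.

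### B.2 Analysis

**Lemma B.1.** *For every $j\in[m]$ and every choice of opening arms $z_1,\dots,z_m$, we have $M^*(x^{(j)},R)\le j+1$.*

*Proof.* A clairvoyant policy plays $z_j$ throughout the opening and queries after the training parts of blocks $0,\dots,j-1$. In each test it follows the sign of the empirical mean reward of the tested vector. It uses the training samples in blocks $0,\dots,j-1$, and the opening samples for the last short test.

There are at most $2m\le d$ estimates for nonzero vectors. Whatever the parameter, all are within $g$ standard deviations of their means, except with probability at most $2d\,e^{-g^2/2}\le1/(12M)$.

A test round costs at most twice the estimation error, and training rounds cost nothing. The tests in blocks $0,\dots,j-1$ have total length at most $d^2n$. The regret is therefore at most
$$2n_0+\frac{2ng}{\sqrt{n_0}}+\frac{2d^2ng}{d^3}\le\frac{d^2}2+\frac{12ng}d\le R .\qquad∎$$

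**Proof of Theorem 5.1.** Run a batch-optimal policy against the complete construction. Probabilities include the draw of $\mu$.

*The policy must postpone its queries.* Let $A_j$ be the event that the policy plays all of block $j$ before seeing any reward from that block. Let $B_j$ be the event that it plays through the short test of block $j$ before seeing any reward from that block. Put $p=\Pr(A_0\cup\dots\cup A_{m-1})$.

If none of $A_0,\dots,A_{j-1},B_j$ occurs, the policy makes at least $j+1$ queries before the last round of that short test. It behaves identically up to that round against the adversary that produces $x^{(j)}$. Lemma B.1 and batch-optimality give
$$\Pr(B_j^c)\le p+1/10\qquad(j\in[m]). \tag{9}$$

*Skipping a whole block is costly.* For $j<m$, flipping the sign of $\langle f_j,\mu\rangle$ changes no context and no reward before block $j$. It therefore preserves $A_j$ and, on $A_j$, the actions in that block. So on $A_j$, each round of the long test costs $d^{-1/2}$ on average. Summing over $j$,
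$$\mathbb E\,\mathcal R(T)\ge p\,n\sqrt d. \tag{10}$$

*The opening leaves many signs uncertain.* We use Assouad's argument. Let $\tau_i$ be the total variation distance between the laws of the opening history under the two signs of $\mu_i$. For a fixed parameter, flipping coordinate $i$ gives Kullback–Leibler divergence $\frac2d\,\mathbb E\sum_{t\le n_0}\langle b(t),e_i\rangle^2$. These divergences sum over $i$ to at most $2n_0/d$.

Convexity of total variation, Pinsker's inequality and Cauchy–Schwarz give $\sum_i\tau_i\le\sqrt{mkn_0/d}\le mk/2$, where $i$ ranges over the $mk$ group coordinates. Any randomized guess of $\mu_i$ from the opening errs with probability at least $(1-\tau_i)/2$, and
$$\sum_i\frac{1-\tau_i}2\ge\frac{mk}4. \tag{11}$$
In particular, $\sum_j\mathbb EH_j\ge mk/4$.

*Part 1.* Condition on the opening history and the policy's seed. Each opening arm is supported in one group, so the posterior is a product over the groups and the remaining coordinates. Exchanging $\mu$ and $\mu'$ on $I_j$ therefore preserves their joint law.

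This exchange changes no context and no reward before block $j$. It preserves $H_j$, the event $B_j$ and, on $B_j$, the actions in the short test. By (8), it reverses which of $\pm z_j$ is optimal. If $p\le1/20$, then (9) and $H_j\le k$ give
$$\mathbb E\,\mathcal R(T)\ge\frac n{\sqrt{kd}}\sum_{j=1}^m\mathbb E[H_j\mathbf 1_{B_j}]\ge\frac n{\sqrt{kd}}\Big(\frac{mk}4-\frac{3mk}{20}\Big)\ge\frac{n\sqrt m}{20}.$$
If $p>1/20$, the same bound follows from (10). Since $n\ge dR/(48g)$ and $m\ge M/2$, the claimed bound holds on average over $\mu$, and hence for some $\mu$.

*Part 2.* Let the opening arms instead be the $mk$ basis vectors of the groups. Choose each $z_j$ in advance, independently and uniformly among the basis vectors of $I_j$. Lemma B.1 and (9)–(11) hold with the same proofs.

On $B_j$, each action in the short test guesses the sign of $\langle z_j,\mu\rangle$. Given the opening, the other available rewards carry no information about this sign. Extend the guess arbitrarily outside $B_j$. For each of the $n$ positions in a short test, (11) shows that the error probabilities sum over $j$ to at least $m/4$.

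An error costs $2/\sqrt d$. If $p\le1/20$, then (9) gives
$$\mathbb E\,\mathcal R(T)\ge\frac{2n}{\sqrt d}\Big(\frac m4-\frac{3m}{20}\Big)=\frac{nm}{5\sqrt d}.$$
Otherwise, (10) gives at least $nm/(20\sqrt d)$. Fixing the worst $\mu$ and $z_1,\dots,z_m$ completes the proof. ∎

## C Batch Explore-Ahead for Stochastic Contexts

**Proof of Theorem 6.1.** Put $m=S(2+\lceil\log_2\log_2T\rceil)\le\ell^4$, and work on $\mathcal E$.

*Coverage and regret.* Lemma A.3(a) and (2) give $\varepsilon_t\le u_t/(2\ell)$. So the $\varepsilon_t$ in any batch sum to at most $\Lambda/\ell$. For $J\le\min\{K,m\}$, Lemma A.4 and (1) give
$$\sum_{t\le t_J}h_t\le2d\ell+2d\sqrt J/\ell\le4d\ell ,$$
so $t_J$ is covered. They also bound the regret up to $t_J$ by $4\ell\Lambda\sqrt J+2J\Lambda/\ell\le6\ell\Lambda\sqrt J$. It remains to prove that $K\le m$.

*Concentration.* For a fixed $W\succeq I_d$, we have $\phi_t(W)\in[0,1]$. Let $\bar\phi_t(W)$ be its mean over the contexts of round $t$. It is nonincreasing in $W$.

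A variable $Y\in[0,1]$ with conditional mean $y$ satisfies $\mathbb Ee^{Y}\le e^{2y}$ and $\mathbb Ee^{-Y}\le e^{-y/2}$. Apply Ville's inequality, with a union bound over $s$ for the second statement below. With probability at least $1-2\delta$, for all $s<s'$,
$$\sum_{t\le s}\bar\phi_t(W_{t-1})\le2\sum_{t\le s}h_t+2\ell,\qquad \sum_{s<t\le s'}\phi_t(W_s)\le2\sum_{s<t\le s'}\bar\phi_t(W_s)+\ell .$$

Consider a full batch $(s,s+n]$ among the first $m$. Suppose that it lies within one of the $S$ intervals and is preceded by $p\ge1$ rounds of that interval. Coverage and the first inequality give $p\,\bar\phi_t(W_s)\le10d\ell$ for $t$ in the batch. The second inequality then gives
$$\sum_{s<t\le s+n}\phi_t(W_s)\le20d\ell n/p+\ell. \tag{12}$$

*Full batches are long.* For $t$ in this batch, let arm $c$ attain $\Phi_t(\mu,W_s,16\rho)$, and put $w=16\rho\|b_c(t)-b_*(t)\|_{W_s^{-1}}$. Then $w\ge\Delta_t(c)$, and $w\ge u_t$ by (2). The definition of $\phi_t$ gives
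$$w^2\le512\rho^2\big(\|b_c(t)\|^2_{W_s^{-1}}+\|b_*(t)\|^2_{W_s^{-1}}\big)\le1024\rho^2\big(\phi_t(W_s)+dw/\Lambda\big).$$
Hence $u_t\le32\rho\sqrt{\phi_t(W_s)}+1024\rho^2d/\Lambda$.

Since $\Lambda\ge16000\rho\ell\sqrt{dT}$, the last terms sum to at most $\Lambda/2$. Fullness and Cauchy–Schwarz give
$$n\sum_{s<t\le s+n}\phi_t(W_s)>\Big(\frac{\Lambda}{64\rho}\Big)^2\ge(250\ell)^2dT .$$
Together with (12), this implies $n>\sqrt{Tp}$.

*Counting.* Suppose that $K>m$, so that the first $m$ batches are full. Fix one of the $S$ intervals and list those of the first $m$ batches that it contains. Let $p_i$ count the rounds of the interval up to the end of the $i$-th such batch.

Then $p_1\ge1$ and $p_{i+1}>p_i+\sqrt{Tp_i}$, so $p_i\ge T^{1-2^{1-i}}$. For $i=1+\lceil\log_2\log_2T\rceil$, this gives $p_i\ge T/2$, and a further batch would give $p_{i+1}>T$. So each interval contains at most $1+\lceil\log_2\log_2T\rceil$ of these batches. At most $S-1$ batches cross a boundary between intervals. The total is at most $m-1$, a contradiction. ∎
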